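# Pure certified unlearning in high dimensions: one Newton step and a few random records

Claude

*Autonomous unpublished manuscript*

## Abstract

In the proportional regime $p\sim n$, one noisy Newton step is known to give Gaussian certifiability. The known route to the stronger, pure $\varepsilon$-certificate takes at least two steps, and the second step reads the whole retained dataset. This gap has been attributed to a defect of the pure notion. We show that the second step is unnecessary, and we determine what is needed in its place.

For ridge-regularized generalized linear models, one Newton step and $\tilde O(m/\eta)$ randomly chosen training records remove any $m$ points with generalization error divergence $\eta$. The certificate is pure, with $\varepsilon=\tilde O\big(\sqrt{(m/\eta)^3/n}\big)$. Thus one deletion needs only polylogarithmically many records, and nearly $n^{1/3}$ deletions are possible with both $\varepsilon$ and $\eta$ tending to zero. The records are too few to improve the Newton estimate, so we use them to reweight the noise. Conversely, there is a model in this class where $\Omega(m/\eta)$ records are necessary, even if they are read adaptively and whatever noise is added to the retrained model.

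## 1 Introduction and theoretical contributions

**Overview:** Certified unlearning updates a trained model so that the result is hard to distinguish from retraining without the deleted data. The standard method stores the Hessian, takes one Newton step and adds noise (Guo et al., 2020; Sekhari et al., 2021). It never returns to the retained records. A second Newton step gives up this property, because it evaluates every retained loss term at a new point.

**The gap in high dimensions:** Zou et al. (2025) studied the pure certificate, which bounds the likelihood ratio between unlearning and retraining at every output, when $p\sim n$. With isotropic Laplace noise, their analysis needs two Newton steps for a single deletion. For $m=n^\alpha$ deletions with $\alpha<1/3$, it needs more than $1+\log_2\frac{1+\alpha}{1-3\alpha}$ steps.

Pandey et al. (2025) introduced Gaussian certifiability and proved that one step suffices for it when $\alpha<1/4$. They concluded that the additional steps come from a mismatch between the pure notion and noise addition. This conclusion compares two particular algorithms, and leaves open what a pure certificate really costs.

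**Theoretical contributions of this paper:** We measure the cost by the number of retained records used in addition to the Hessian, and we determine it up to logarithmic factors.

**One step suffices:** Theorem 1 obtains a pure certificate and error $\eta$ from one Newton step and $\tilde O(m/\eta)$ random records. The records can be drawn at training time and the rest of the data discarded. The parameter $\varepsilon$ tends to zero, so the same algorithm eventually satisfies every fixed trade-off curve other than that of exact unlearning (Corollary 2).

**The number of records is optimal:** Theorem 3 gives a lower bound of order $m/\eta$. In particular, no bounded number of records gives vanishing error, even for one deletion.

The table compares guarantees with vanishing error and omits logarithmic factors.

| | Certificate | Newton steps | Retained records used | Deletions $m$ up to |
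|---|---|---|---|---|
| Zou et al. (2025) | pure | at least 2, unbounded as $\alpha\uparrow 1/3$ | $n-m$ | $n^{1/3}$ |
| Pandey et al. (2025) | Gaussian | 1 | 0 | $n^{1/4}$ |
| This paper | pure, $\varepsilon\to0$ | 1 | $m$ | $n^{1/3}$ |

**Comparison with other work on unlearning:** Shang et al. (2026) count Newton steps for sequential $(\varepsilon,\delta)$-certification with access to the retained data. Kuang and Xia (2026) study sequential Gaussian certification in fixed dimension. Regehr et al. (2026) show that pure and approximate unlearning have essentially the same statistical rates when the whole dataset is available. Xie et al. (2026) use a subsample of the retained data to obtain minimax estimation rates for squared loss. None of these works determines how much retained data a pure certificate requires.

**Origin of the tools:** Several ingredients come from elsewhere.

- The identity behind our reweighting is the one used in Firefly Monte Carlo (Maclaurin and Adams, 2014). See also Bardenet et al. (2017) and Zhang and De Sa (2019). Those methods refresh their subsample along a Markov chain. We draw one subsample before seeing the request, and must control its normalizing constant.
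- Tětek (2022) hides a random approximation error under noise of comparable scale. In our setting that noise would be far too large.
- The expansion of the Newton error is a higher-order jackknife (Giordano et al., 2019). We control it by leave-out arguments in the style of Rahnama Rad and Maleki (2020). Rubinstein and Hopkins (2025) identified the size of this error for random removals in logistic regression.
- The last step of the lower bound is a packing argument in the spirit of Hardt and Talwar (2010).

## 2 The unlearning problem with limited access to records

**Data and training:** The dataset $\mathcal D$ consists of i.i.d. records $(x_i,y_i)$, $i\in[n]$, with $x_i\in\mathbb R^p$ and $n/p\to\gamma\in(0,\infty)$. The responses may lie in any measurable space. Fix $\lambda>0$. For $J\subset[n]$ let
$$
L_{\setminus J}(\beta)=\lambda\|\beta\|^2+\sum_{i\notin J}\ell(y_i,x_i^\top\beta),\qquad \hat\beta_{\setminus J}=\arg\min_\beta L_{\setminus J}(\beta).
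$$
The trained model is $\hat\beta=\hat\beta_{\setminus\emptyset}$. We write $\ell_i'(\beta),\ell_i''(\beta),\ell_i'''(\beta)$ for the derivatives of $z\mapsto\ell(y_i,z)$ at $x_i^\top\beta$. When the argument is omitted, it is $\hat\beta$.

**Unlearning procedures:** A request is a set $M\subset[n]$ with $|M|\le m$, supplied together with its records.

**Definition 1.** A *$q$-record procedure* receives $\hat\beta$, the Hessian $\nabla^2L_{\setminus\emptyset}(\hat\beta)$ and the request. It inspects at most $q$ other records, possibly at random and adaptively, and outputs $\tilde\beta_{\setminus M}\in\mathbb R^p$. On the empty request it returns its input model plus noise $b$ drawn from a fixed law $\nu$.

The last convention is the one followed by the algorithms of Zou et al. and Pandey et al. The law $\nu$ is arbitrary. The noisy Newton step is a $0$-record procedure.

## 3 Definitions of certifiability and accuracy

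Given $\mathcal D$, let $\mathcal P_{\rm un}$ be the law of $\tilde\beta_{\setminus M}$ and let $\mathcal P_{\rm re}$ be the law of $\hat\beta_{\setminus M}+b$. The adversary knows $\mathcal D$ and $M$. The adversary does not see the procedure's random choices, which include its choice of records.

**Definition 2 (Zou et al., 2025).** A procedure is *purely $(\phi,\varepsilon)$-certified* if, with probability at least $1-\phi$ over $\mathcal D$,
$$
e^{-\varepsilon}\,\mathcal P_{\rm re}(E)\le\mathcal P_{\rm un}(E)\le e^{\varepsilon}\,\mathcal P_{\rm re}(E)\quad\text{for all }|M|\le m\text{ and all measurable }E. \tag{1}
$$

**Other notions:** The trade-off curve of two laws maps each type I error to the least achievable type II error (Dong et al., 2022). Pandey et al. call a procedure *$f$-certifiable* if the curves of $(\mathcal P_{\rm re},\mathcal P_{\rm un})$ and $(\mathcal P_{\rm un},\mathcal P_{\rm re})$ lie above $f$, with the same quantifiers as in Definition 2. Gaussian certifiability takes $f$ to be the curve of two unit-variance normal laws. Condition (1) corresponds to the polygon $f_\varepsilon$ with vertices $(0,1)$, $\big(\frac1{1+e^\varepsilon},\frac1{1+e^\varepsilon}\big)$ and $(1,0)$.

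**Definition 3 (Zou et al., 2025).** For a fresh record $(x_0,y_0)$, the *generalization error divergence* is
$$
{\rm GED}=\mathbb E\Big[\big|\ell(y_0,x_0^\top\tilde\beta_{\setminus M})-\ell(y_0,x_0^\top\hat\beta_{\setminus M})\big|\ \Big|\ \mathcal D\Big].
$$

## 4 One Newton step with reweighted noise: theoretical guarantees

### 4.1 The unlearning mechanism

The mechanism has a noise level $\sigma\in(0,1]$ and a sampling rate $\tau\in(0,1)$.

**Base noise:** Let $\bar u$ be the projection of $u\in\mathbb R^p$ onto the ball of radius $2\sqrt p$. Let $V$ be the radial Huber function
$$
V(u)=\begin{cases}\|u\|^2/2,&\|u\|\le2\sqrt p,\\ 2\sqrt p\,\|u\|-2p,&\|u\|>2\sqrt p,\end{cases}\qquad\text{so that }\nabla V(u)=\bar u .
$$
On the empty request we add $b=\sigma u$, where $u$ has density proportional to $e^{-V}$. This noise is exponentially close to $N(0,\sigma^2\mathbb I_p)$ in total variation.

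**Sampling step:** Put each index of $[n]$ into a secret set $I$, independently with probability $\tau$. Let $q=20\tau(n+p)$. If $|I|>q$, replace $I$ by $\emptyset$. Keep the records in $I$.

**Approximation step:** Given $M\ne\emptyset$, subtract its terms from the stored Hessian to obtain $H=\nabla^2L_{\setminus M}(\hat\beta)$. The Newton step is
$$
\Delta=H^{-1}\sum_{i\in M}\ell_i'\,x_i .
$$

**Randomization step:** For $j\notin M$ define
$$
\xi_j=x_j^\top\Delta,\qquad \zeta_j=\tfrac12\ell_j'''\xi_j^2,\qquad a_j=\sqrt{8\lambda\ell_j''}\;H^{-1}x_j,\qquad c_j=-\frac{\zeta_j}{\sigma\sqrt{8\lambda\ell_j''}} .
$$
Set $a_j=0$ and $c_j=0$ if $j\in M$ or $\ell_j''=0$. These quantities can be computed for $j\in I$. The following sum over *all* records is known from $H$ alone:
$$
S:=\sum_{j=1}^n a_ja_j^\top=8\lambda H^{-1}(H-2\lambda \mathbb I)H^{-1}\preceq \mathbb I. \tag{2}
$$
Write $[c]_B$ for $c$ clipped to $[-B,B]$. Define three functions of $g\in\mathbb R$:
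$$
\omega_j(g)=\int_0^g[c_j]_{\tau(1+|s|)/16}\,ds,\qquad t_j(g)=\omega_j(g)+\frac\tau8\big(g^2-\|a_j\|^2\big),\qquad h_j(g)=1+\frac{e^{t_j(g)}-1}{\tau}.
$$
The functions $h_j$ are positive, by (11) below. Draw $u$ with density proportional to
$$
\rho_I(u)=\exp\Big(-V(u)-\frac\tau8\,\bar u^\top S\bar u\Big)\prod_{j\in I}h_j(a_j^\top\bar u), \tag{3}
$$
and output $\tilde\beta_{\setminus M}=\hat\beta+\Delta+\sigma u$.

**Intuition:** The Newton error is close to $\sigma\sum_jc_ja_j$, and has norm about $m/\sqrt n$. Its unbiased estimate from $q$ records has norm about $m/\sqrt q$. Adding that estimate to the model would therefore make matters much worse.

However, the adversary sees only a density averaged over $I$, so it is enough to estimate the *density* without bias. The factors $h_j$ do this, because
$$
\mathbb E\prod_{j\in I}h_j=\prod_{j=1}^n(1-\tau+\tau h_j)=\exp\Big(\sum_{j=1}^n t_j\Big). \tag{4}
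$$
For most records $\omega_j(g)=c_jg$, and these linear terms reproduce the missing shift. The quadratic terms keep the factors positive, and their total is cancelled exactly by (2). The main work is to show that normalizing (3) does not spoil (4), at any output $u$.

### 4.2 Technical assumptions on the loss and the data

Let $K$ be a constant.

**(A1) Convexity and smoothness:** For every $y$, the function $\ell(y,\cdot)$ is convex, and its second, third and fourth derivatives are bounded in absolute value by $K$.

**(B1) Sub-Gaussian features:** $\mathbb E\,e^{v^\top x_i}\le e^{K\|v\|^2/p}$ for all $v\in\mathbb R^p$.

**(B2) Responses:** $\mathbb E\,\ell'(y_i,0)^2\le K$, and $\mathbb P(|\ell'(y_i,0)|>C_y(n))\le\delta_n$ for some $C_y(n)=O({\rm polylog}(n))$ and $\delta_n=o(1/n)$.

**Scope of the assumptions:** The data assumptions parallel those of Pandey et al. On the loss side we are more restrictive, since they allow separable regularizers and polynomially growing derivatives. Our class includes the ridge-penalized logistic regression used in their experiments, as well as smooth robust regression losses. The loss $\ell$ need not be strongly convex.

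### 4.3 Theoretical guarantees: matching bounds on the number of records

**One Newton step gives a pure certificate:**

**Theorem 1.** *Assume (A1), (B1) and (B2). There is $C(n)=O({\rm polylog}(n))$ such that the following holds for all large $n$. Let $m\ge1$ and $\eta\in(0,1]$ satisfy $m/\eta\le n^{1/3}/C(n)$. For suitable $\sigma$ and $\tau$, the mechanism of Section 4.1 is a $q$-record procedure and is purely $(\phi_n,\varepsilon)$-certified, with*
$$
q\le C(n)\,\frac m\eta,\qquad \varepsilon=C(n)\sqrt{\frac{(m/\eta)^3}{n}},\qquad \phi_n=n\delta_n+2n^{-3}.
$$
*On the same event, ${\rm GED}\le\eta$ for every request.*

The proof is in Appendices A and B.

**Corollary 2.** *Under the same assumptions, let $m\le n^{1/3}/(C(n)\log^2n)$. One Newton step and $m\,{\rm polylog}(n)$ random records achieve ${\rm GED}\to0$. For every fixed trade-off curve $f$ other than $\alpha\mapsto1-\alpha$, the same procedure is $f$-certifiable with tolerance $\phi_n$ for all large $n$.*

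*Proof.* Take $\eta=1/\log n$, so that $\varepsilon\to0$. The curve $f$ is convex and continuous, lies below $1-\alpha$, and differs from it. It therefore has a fixed point $\alpha_*<1/2$. By convexity, $f\le f_\varepsilon$ as soon as $1/(1+e^\varepsilon)\ge\alpha_*$. ∎

**Fewer records do not suffice:** Consider a model with a two-component response $y=(y^{(1)},y^{(2)})$:
$$
\begin{gathered}
x\sim N(0,\mathbb I_p/p),\qquad y^{(1)}=x^\top\beta^*+w,\qquad y^{(2)}\sim{\rm Unif}[0,2\pi),\\
\ell(y,z)=(z-y^{(1)})^2+1+\cos(z-y^{(2)}).
\end{gathered}\tag{5}
$$
Here $w\sim N(0,1)$, the variables $x,w,y^{(2)}$ are independent, and $\|\beta^*\|=O(\sqrt p)$. This model satisfies (A1), (B1) and (B2).

**Theorem 3.** *In model (5) there are $c>0$ and $C(n)=O({\rm polylog}(n))$ such that the following holds for all large $n$. Let $m\ge1$ and $\eta\in(0,1]$ satisfy $m/\eta\le n^{1/3}/C(n)$. Suppose that, with probability at least $0.99$, a $q$-record procedure satisfies (1) with $\varepsilon=1$ and has ${\rm GED}\le\eta$ for every request. Then*
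$$
q+1\ge c\,\frac m\eta .
$$
*This remains true if the procedure is also given every $x_j$, $\ell_j'$ and $\ell_j''$.*

The proof is in Appendix C.

**The technical conclusion:** In this range of $m/\eta$, the worst-case number of records needed for a pure certificate over our model class is $\tilde\Theta(m/\eta)$. The upper bound holds with vanishing $\varepsilon$ and $\phi$. The lower bound holds even when both are constants.

## 5 Conclusion

Pure and Gaussian certifiability do have different costs in high dimensions. The difference is about $1/\eta$ retained records per deleted record, which is far less than a second pass over the data.

The results have the following limits.

- Each sample $I$ certifies one release.
- The lower bound uses a constructed loss, and assumes that the retrained model is released with additive noise.
- For one deletion and constant $\varepsilon$, Theorem 1 reaches error $\tilde O(n^{-1/3})$, while the weaker Gaussian certificate allows $\tilde O(n^{-1/2})$.
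- We do not determine the number of records needed when $m/\eta\gg n^{1/3}$.

## Appendix A. Preliminaries: the structure of the Newton error

**Notation:** Constants $c,C>0$ do not depend on $n,m,\eta$, and may change from line to line. We write $a\lesssim b$ for $a\le b\,{\rm polylog}(n)$. The matrices $X_J$ and $X_{-J}$ contain the rows of the design matrix $X$ inside and outside $J$. Put
$$
\theta_J=\hat\beta_{\setminus J},\qquad H_J=\nabla^2L_{\setminus J}(\hat\beta),\qquad \bar H_J=\nabla^2L_{\setminus J}(\theta_J),\qquad P_J=X_{-J}\bar H_J^{-1}X_J^\top .
$$
Thus $H=H_M$. Both $\theta_J$ and $\bar H_J$ depend only on the records outside $J$.

Call a vector $z$ with at most $n$ entries *$k$-flat* if it is the sum of a vector with sup norm $\lesssim\sqrt{k/n}$ and a vector with Euclidean norm $\lesssim k/\sqrt n$. For $k\le2n^{1/3}$, this implies
$$
\|z\|_\infty\lesssim k/\sqrt n,\qquad\|z\|_4^2\lesssim k/\sqrt n,\qquad\|z\|_6^3\lesssim k^{3/2}/n. \tag{6}
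$$

Our **first** lemma is the only concentration bound needed for Theorem 1.

**Lemma 4.** *For each $k\in[n]$ and each $J$ with $|J|\le k$, fix a list of at most $n^{6k}$ matrices $B$. Each has $p$ columns and at most $n$ rows, and is a function of the records outside $J$. With probability at least $1-2n^{-3}$, we have $\|X\|\le C$, and for all $k,J,B$, every submatrix of $BX_J^\top$ with at most $k$ rows has norm at most $C\|B\|\sqrt{k\log n/n}$.*

*Proof.* Condition on the records outside $J$. For unit vectors $v,v'$, the variable $v'^\top BX_J^\top v$ is sub-Gaussian with variance proxy $2K\|B\|^2/p$. Take a union bound over $J$, $B$, the set of rows, and $1/4$-nets for $v$ and $v'$. There are $n^{O(k)}$ choices, so for large $C$ the failure probabilities sum over $k$ to at most $n^{-3}$. The same argument with nets of size $9^n$ and $9^p$ bounds $\|X\|$. ∎

The **second** lemma expands the Newton error as a sum over records, and shows that the directions in this sum are nearly orthogonal.

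**Lemma 5.** *With probability at least $1-\phi_n$, the following hold for all $m\le k\le n^{1/3}$ and all $|M|\le m$. Let $e=\theta_M-\hat\beta-\Delta$.*

*(a) $\|\theta_M\|\lesssim\sqrt n$, $\ \|e\|\lesssim m/\sqrt n$, and $\xi=X_{-M}\Delta$ is $m$-flat. Moreover, $\|\xi-P_M\ell'_M\|\lesssim m/\sqrt n$, where $\ell'_M=(\ell_i')_{i\in M}$.*

*(b) $\big\|e+\sum_{j\notin M}\zeta_jH^{-1}x_j\big\|\lesssim m^{3/2}/n$.*

*(c) If $I\cap M=\emptyset$ and $|I|\le k$, the off-diagonal part of $X_IH^{-2}X_I^\top$ has operator norm $\lesssim\sqrt{k/n}$.*

*Proof.* Work on the event that $\max_i|\ell'(y_i,0)|\le C_y(n)$ and that Lemma 4 holds for the matrices $B$ named below. All Hessians then have eigenvalues in $[2\lambda,C]$.

**Step 1: linearization.** Let $J'\subset J$ and $|J|\le k\le2n^{1/3}$. Strong convexity gives $\|\theta_J\|\le\|\nabla L_{\setminus J}(0)\|/(2\lambda)\lesssim\sqrt n$. Lemma 4 with $B=\theta_J^\top$ gives $\|X_J\theta_J\|\lesssim\sqrt k$. Hence $\|\nabla L_{\setminus J'}(\theta_J)\|\lesssim\sqrt k$, and so $\|\theta_{J'}-\theta_J\|\lesssim\sqrt k$.

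Define $v\in\mathbb R^J$ by $v_i=-\ell_i'(\theta_{J'})$ for $i\in J\setminus J'$, and $v_i=0$ otherwise. Then $\|v\|\lesssim\sqrt k$ and $\nabla L_{\setminus J}(\theta_{J'})=X_J^\top v$.

Apply Lemma 4 with $B=X_{-J}\bar H_J^{-1}$. The $k$ largest entries of $P_Jv$ have norm $\lesssim k/\sqrt n$, so each remaining entry is $\lesssim\sqrt{k/n}$. Thus $P_Jv$ is $k$-flat. The same holds for every vector of norm $\sqrt k$ in place of $v$. By (6) and scaling, $\|P_Jv'\|_4\lesssim n^{-1/4}\|v'\|$ for all $v'$.

By Taylor's theorem, the gradient of $L_{\setminus J}$ at $\theta_J+\bar H_J^{-1}X_J^\top v$ differs from $X_J^\top v$ by at most $C\|P_Jv\|_4^2$. Strong convexity now gives
$$
\|\theta_{J'}-\theta_J-\bar H_J^{-1}X_J^\top v\|\lesssim k/\sqrt n,\qquad\text{so }X_{-J}(\theta_{J'}-\theta_J)\text{ is }k\text{-flat}. \tag{7}
$$
Next, $H_J-\bar H_J=X_{-J}^\top DX_{-J}$ for a diagonal matrix $D$ with $|D_{ll}|\le K|x_l^\top(\hat\beta-\theta_J)|$. The resolvent identity and Hölder's inequality yield
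$$
\|(H_J^{-1}-\bar H_J^{-1})X_J^\top\|\le C\,\|X_{-J}(\hat\beta-\theta_J)\|_4\sup_{\|v'\|=1}\|P_Jv'\|_4\lesssim\sqrt{k/n}. \tag{8}
$$

**Step 2: proof of (a).** Let $\xi^*=X_{-M}(\theta_M-\hat\beta)$, and let $\zeta_j^*=\ell_j'(\theta_M)-\ell_j'-\ell_j''\xi_j^*$ for $j\notin M$. Expanding $\nabla L_{\setminus M}(\theta_M)=0$ around $\hat\beta$ gives the exact identity
$$
e=-H^{-1}X_{-M}^\top\zeta^*. \tag{9}
$$
By (7) with $J=M$ and $J'=\emptyset$, the vector $\xi^*$ is $m$-flat and $\|\xi^*-P_M\ell_M'\|\lesssim m/\sqrt n$. Therefore $\|e\|\le C\|\zeta^*\|\le C\|\xi^*\|_4^2\lesssim m/\sqrt n$. Since $\xi=\xi^*-X_{-M}e$, part (a) follows.

**Step 3: the error has little effect on each retained record.** We claim that
$$
\|X_{-M}e\|_\infty\lesssim m^2/n\le\sqrt{m/n}. \tag{10}
$$
Fix $j\notin M$ and put $J=M\cup\{j\}$. Apply (7) with $J'=M$ and with $J'=\emptyset$, and subtract. Since $|\ell_j'(\theta_M)-\ell_j'|\le K|\xi_j^*|\lesssim m/\sqrt n$, we get
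$$
\|\theta_M-\hat\beta-\bar H_J^{-1}X_M^\top\ell_M'\|\lesssim m/\sqrt n .
$$
Round $\ell_M'$ to a point $v$ of the grid $(n^{-1}\mathbb Z\cap[-n,n])^M$. Define
$$
\xi^\circ=X_{-J}\bar H_J^{-1}X_M^\top v,\qquad\zeta_l^\circ=\tfrac12\ell_l'''(\theta_J)(\xi_l^\circ)^2\quad(l\notin J).
$$
Then $\|\xi^*_{-J}-\xi^\circ\|\lesssim m/\sqrt n$. By (A1),
$$
|\zeta_l^*-\zeta_l^\circ|\le C\big(|\xi_l^*|+|x_l^\top(\hat\beta-\theta_J)|\big)(\xi_l^*)^2+C\big(|\xi_l^*|+|\xi_l^\circ|\big)|\xi_l^*-\xi_l^\circ|.
$$
With (6), this gives $\|\zeta^*_{-J}-\zeta^\circ\|\lesssim m^2/n$, and hence $\|\zeta^\circ\|\lesssim m/\sqrt n$.

For each fixed pair $(M,v)$, the row $B=(\bar H_J^{-1}X_{-J}^\top\zeta^\circ)^\top$ does not depend on record $j$. Lemma 4, for the set $\{j\}$ and $k=m+1$, gives $|Bx_j|\lesssim m^{3/2}/n$.

By the Sherman–Morrison formula, $H^{-1}x_j$ is $H_J^{-1}x_j$ multiplied by a number in $(0,1]$. So (8) and (9) imply
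$$
|x_j^\top e|\lesssim|Bx_j|+\|\zeta^*_{-J}-\zeta^\circ\|+\sqrt{m/n}\,\|\zeta^*\|+|\zeta_j^*|\lesssim m^2/n .
$$
This proves (10).

**Step 4: proof of (b).** We have $|\zeta_j^*-\zeta_j|\le C|\xi_j^*|^3+C(|\xi_j^*|+|\xi_j|)\,|x_j^\top e|$. Split the $m$-flat vectors $\xi^*$ and $\xi$ into their two parts. By (6) and (10),
$$
\|\zeta^*-\zeta\|\lesssim\frac{m^{3/2}}n+\sqrt{\frac mn}\,\|e\|+\frac m{\sqrt n}\,\|X_{-M}e\|_\infty\lesssim\frac{m^{3/2}}n .
$$
Together with (9), this proves (b).

**Step 5: proof of (c).** Let $J=M\cup I$. The off-diagonal part of a matrix indexed by $I$ is four times the average, over $T\subset I$, of its $T\times(I\setminus T)$ block. Apply Lemma 4 to the set $I\setminus T$ with $B=X_T\bar H_J^{-1}$ and with $B=X_T\bar H_J^{-2}$. It follows that $X_I\bar H_J^{-1}X_I^\top$ and $X_I\bar H_J^{-2}X_I^\top$ are within distance $\lesssim\sqrt{k/n}$ of their diagonals.

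Put $U=H_J^{-1}X_I^\top$. By (8), both $X_IU$ and $U^\top U$ are within distance $\lesssim\sqrt{k/n}$ of bounded nonnegative diagonal matrices. With $W_I={\rm diag}(\ell_j'')_{j\in I}$, the Woodbury formula reads
$$
H^{-1}X_I^\top=U(\mathbb I+W_IX_IU)^{-1}.
$$
So $X_IH^{-2}X_I^\top$ is a product of three bounded matrices, each within distance $\lesssim\sqrt{k/n}$ of a diagonal matrix. This proves (c). ∎

## Appendix B. Proof of Theorem 1

Take $\sigma=\eta/C_1(n)$ and $\tau=C_2(n)\,m/(\sigma n)$, where $C_1(n)$ and $C_2(n)$ are sufficiently large polylogarithmic factors. Put $q_0=\tau(n+p)=q/20$. For $C(n)$ large enough, we have
$$
q\le C(n)\,m/\eta,\qquad q_0\ge\log n,\qquad m\le q\le n^{1/3}.
$$
Fix a dataset in the event of Lemma 5 and a request $M\neq\emptyset$. For $M=\emptyset$ the two laws coincide, and only Step 6 is needed. Below, $I$ denotes the sample *before* it is capped, and $g_j=a_j^\top\bar u$.

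**Step 1: bounds on the factors.** The function $\omega_j$ is odd, and $|\omega_j(g)|\le\frac\tau{16}(\frac12+g^2)$. By (2), $\|a_j\|\le1$. Since $h_j\ge1+t_j/\tau$, we get
$$
|t_j(g)|\le\frac\tau4(1+g^2),\qquad h_j(g)\ge\frac{27}{32}+\frac{g^2}{16}. \tag{11}
$$
Also $|t_j'(g)|\le\tau(1+|g|)$ and $e^{t_j}\le1+\tau h_j$. Since $\tau\sqrt p\le1$,
$$
|h_j'(g)|\le(1+|g|)(1+\tau h_j(g))\le Ch_j(g)\qquad\text{for }|g|\le2\sqrt p. \tag{12}
$$
Finally, $\sum_jg_j^2=\bar u^\top S\bar u\le4p$. Hence, for every $u$,
$$
\sum_j|t_j(g_j)|\le q_0. \tag{13}
$$

**Step 2: averaging over the sample.** By (2) and (4),
$$
\bar\rho(u):=\mathbb E\,\rho_I(u)=\rho_\emptyset(u)\,e^{\sum_jt_j(g_j)}=\exp\Big(-V(u)+\sum_j\omega_j(g_j)-\frac\tau8{\rm tr}\,S\Big). \tag{14}
$$
Define a law on samples by $Q_u(I)=\mathbb P(I)\rho_I(u)/\bar\rho(u)$. Under $Q_u$ the indices are included independently, with probabilities
$$
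1-(1-\tau)e^{-t_j(g_j)}\le\tau+|t_j(g_j)|.
$$
By (13), these sum to at most $2q_0$. Chernoff's bound gives, for every $u$,
$$
Q_u(|I|>q)\le e^{-16q_0},\qquad\mathbb P(|I|>q)\le e^{-16q_0}. \tag{15}
$$

**Step 3: all small samples have nearly the same normalizing constant.** Let $Z_I=\int\rho_I$ and $Z=\int\exp(-\|u\|^2/2-\tau u^\top Su/8)\,du$. We claim that
$$
|\log(Z_I/Z)|\lesssim\sqrt{q^3/n}\qquad\text{for every }I\text{ with }|I|\le q. \tag{16}
$$
Indices in $M$ contribute factors equal to one, so we may assume $I\cap M=\emptyset$.

Let $\tilde h_j(g)=h_j([g]_{2\sqrt p})$. By (11), each $\tilde h_j$ is at most $1+e^{q_0}/\tau\le e^{Cq}$. So a product over $I$ is at most $e^{Cq^2}=e^{o(p)}$. Also $Z\ge(2\pi)^{p/2}e^{-q}$. In polar coordinates, one checks that both $e^{-V(u)}$ and $e^{-\|u\|^2/2}$ have integral at most $(2\pi)^{p/2}e^{-cp}$ over $\{\|u\|>2\sqrt p\}$. Therefore
$$
\frac{Z_I}Z=\mathbb E\prod_{j\in I}\tilde h_j(G_j)+O(e^{-cp/2}),
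$$
where $G$ is a centered Gaussian vector with covariance $\Gamma_{ij}=a_i^\top(\mathbb I+\tau S/4)^{-1}a_j$.

Write $\Gamma=\Gamma_0+\Gamma_1$ as the sum of its diagonal and off-diagonal parts. By (2), $\Gamma$ is within $\tau/4$ of the Gram matrix of the $a_j$ in operator norm. So Lemma 5(c) gives $\|\Gamma_1\|\lesssim\sqrt{q/n}$.

Let $\Psi(s)$ be the expectation above when the covariance is $\Gamma_0+s\Gamma_1$, for $s\in[0,1]$. Put $\kappa_j=\tilde h_j'(G_j)/\tilde h_j(G_j)$. Gaussian interpolation and (12) give
$$
|\Psi'(s)|=\frac12\Big|\mathbb E\Big[\kappa^\top\Gamma_1\kappa\prod_{j\in I}\tilde h_j(G_j)\Big]\Big|\le Cq\,\|\Gamma_1\|\,\Psi(s).
$$
Only first derivatives of the factors appear, because $\Gamma_1$ has zero diagonal. To justify the computation, first mollify the bounded Lipschitz functions $\tilde h_j$, which preserves the bound $|\tilde h_j'|\le C\tilde h_j$. We conclude that $|\log\Psi(1)-\log\Psi(0)|\lesssim\sqrt{q^3/n}$.

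At $s=0$ the $G_j$ are independent, with variances $\Gamma_{jj}=\|a_j\|^2+O(\tau)$, each at most one. By (11),
$$
h_j(g)=1+\frac{t_j(g)}\tau+O\big(\tau(1+g^2)^2e^{\tau(1+g^2)/4}\big).
$$
The odd term $\omega_j$ has mean zero, and the clipping has an exponentially small effect. So $\mathbb E\,\tilde h_j(G_j)=1+O(\tau)$, and $|\log\Psi(0)|\le Cq\tau\le Cq^2/n$. This proves (16).

**Step 4: the density of the output.** Taking the cap into account, the density of $u$ is
$$
p_{\rm un}(u)=\bar\rho(u)\left\{\mathbb E_{Q_u}\!\Big[\frac{\mathbf 1\{|I|\le q\}}{Z_I}\Big]+\mathbb P(|I|>q)\,\frac{e^{-\sum_jt_j(g_j)}}{Z_\emptyset}\right\}.
$$
By (13), (15) and (16),
$$
\sup_u\big|\log p_{\rm un}(u)-\log(\bar\rho(u)/Z)\big|\lesssim\sqrt{q^3/n}. \tag{17}
$$

**Step 5: comparison with retraining.** In the same coordinates, $\mathcal P_{\rm re}$ has density $p_{\rm re}(u)\propto\exp(-V(u-e/\sigma))$. We compare its exponent with that of (14) in three stages, each uniform in $u$.

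First, $\nabla V$ is $1$-Lipschitz, so Lemma 5(a) gives
$$
\big|V(u-e/\sigma)-V(u)+\bar u^\top e/\sigma\big|\le\frac{\|e\|^2}{2\sigma^2}\lesssim\frac{m^2}{\sigma^2n}.
$$

Second, (A1) gives $0\le\ell''(y,z+s)\le\ell''(y,z)+s\ell'''(y,z)+Ks^2/2$ for all $s$. Hence $(\ell''')^2\le2K\ell''$. It follows that $\sigma c_ja_j=-\zeta_jH^{-1}x_j$ for every $j\notin M$, including those with $\ell_j''=0$, and that $|c_j|\le C\xi_j^2/\sigma$. By Lemma 5(b) and $\|\bar u\|\le2\sqrt p$,
$$
\Big|\bar u^\top e/\sigma-\sum_jc_jg_j\Big|\lesssim\frac{m^{3/2}}{\sigma\sqrt n}.
$$

Third, for every $g$,
$$
|\omega_j(g)-c_jg|\le\int_0^\infty\Big(|c_j|-\frac{\tau(1+s)}{16}\Big)_+ds\le\frac{8c_j^2}\tau\,\mathbf 1\{|c_j|>\tau/16\}.
$$
By Lemma 5(a), write $\xi=\xi'+\xi''$ with $\|\xi'\|_\infty\lesssim\sqrt{m/n}$ and $\|\xi''\|\lesssim m/\sqrt n$. If $C_2(n)$ is large enough, then $|c_j|>\tau/16$ forces $|\xi_j|>2\|\xi'\|_\infty$, and hence $|\xi_j|\le2|\xi_j''|$. Thus
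$$
\sum_j|\omega_j(g_j)-c_jg_j|\le\frac{C\|\xi''\|^4}{\sigma^2\tau}\lesssim\frac{m^3}{\sigma n}.
$$

Since $\sigma\le1$ and $m/\sigma\le q\le n^{1/3}$, all three errors are $\lesssim\sqrt{q^3/n}$. Together with (14) and (17), this shows that $\log(p_{\rm un}/p_{\rm re})$ is within $\lesssim\sqrt{q^3/n}$ of a constant, uniformly in $u$. Both densities integrate to one, so the constant obeys the same bound. As $q\lesssim m/\eta$, this proves (1) with the stated $\varepsilon$. The condition on $m/\eta$ also gives $\varepsilon\le1$.

**Step 6: accuracy.** Let $d=\tilde\beta_{\setminus M}-\theta_M$. By (1), $\mathbb E\|d\|^2\le e^\varepsilon\,\mathbb E\|b\|^2\le C\sigma^2p$. The difference of losses in Definition 3 is at most
$$
\big(|\ell'(y_0,0)|+K|x_0^\top\theta_M|+K|x_0^\top d|\big)\,|x_0^\top d| .
$$
By Cauchy–Schwarz, (B1), (B2) and $\|\theta_M\|\lesssim\sqrt n$, we get ${\rm GED}\lesssim\sigma$. The implied factor does not depend on $C_1(n)$. So ${\rm GED}\le\eta$ when $C_1(n)$ is large enough. ∎

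**Remark on sampling:** Suppose the norms $\|x_j\|$ are bounded below, as they are with high probability for isotropic Gaussian features. Then Lemma 5(c) puts the correlation matrix of the nonzero $G_j$ within $\delta\lesssim\sqrt{q/n}$ of the identity, and $q\delta\le1$ for $C(n)$ large. Their joint density is then at most a constant times that of independent normal variables with variances $(1+\delta)\Gamma_{jj}$.

This gives an envelope for (3) inside the ball of radius $2\sqrt p$. Outside the ball, $e^{Cq^2-V}$ is an envelope of negligible mass. So rejection sampling draws exactly from (3) in $O(1)$ expected trials. A trial inside the ball takes at most $q$ one-dimensional draws and one conditional Gaussian draw.

## Appendix C. Proof of Theorem 3

We may assume $q+1\le m/\eta$, since otherwise there is nothing to prove. The idea is that each record hides one sign from the first two derivatives of its loss. Resampling a fraction of order $1/q$ of these signs usually goes unnoticed by the procedure, but it moves the retrained model. This forces the noise to be widely spread.

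**Step 1: hidden signs.** Fix $X$. Let $\psi_j=\ell_j'$ and $\vartheta_j=x_j^\top\hat\beta-y_j^{(2)}\bmod2\pi$. Then $\ell_j''=2-\cos\vartheta_j\in[1,3]$ and $\ell_j'''=\sin\vartheta_j$. The map $y\mapsto(\psi,\vartheta)$ is a bijection, with inverse given by
$$
\hat\beta=-\frac{X^\top\psi}{2\lambda},\qquad y^{(1)}=X\hat\beta-\frac{\psi+\sin\vartheta}2,\qquad y^{(2)}=X\hat\beta-\vartheta. \tag{18}
$$
Put $W={\rm diag}(\ell_j'')$ and $\mu=X(\hat\beta-\beta^*)-\psi/2$. The vector $\mu$ depends only on $X$ and $\psi$. Computing the Jacobian of (18) shows that $(\psi,\vartheta)$ has density proportional to
$$
\det\Big(\mathbb I+\frac{WXX^\top}{2\lambda}\Big)\prod_{j=1}^n\exp\Big(-\tfrac12\big(\mu_j-\tfrac12\sin\vartheta_j\big)^2\Big). \tag{19}
$$
Given $(X,\psi,W)$, the signs $s_j={\rm sign}(\sin\vartheta_j)$ are therefore independent, with odds $\exp(\mu_j|\sin\vartheta_j|)$. By (18), changing $s_j$ alters only record $j$. It leaves $\hat\beta$ and the Hessian unchanged.

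**Step 2: many signs affect retraining.** Let $n_0=\lfloor\min(n,p)/4\rfloor$. With probability $1-o(1)$, the event of Lemma 5 holds, $\|X\|\le C$, the least singular value of $X_{[n_0]}^\top$ is at least $1/4$, and $\|y^{(1)}\|\ge0.9\sqrt n$. Then (18) gives $\|\psi\|\ge c\sqrt n$. Let $M$ index the $m$ largest values of $|\psi_i|$, so that $\|\psi_M\|\ge c\sqrt m$.

Call $j\in[n_0]\setminus M$ *active* if
$$
|\mu_j|\le4,\qquad|\sin\vartheta_j|\ge c_0,\qquad|\xi_j|\ge c_0\sqrt{m/n}.
$$
Both $M$ and the active set are determined by $(X,\psi,W)$. We show that, for a small constant $c_0$, at least $n_0/2$ indices are active with probability at least $0.98$.

Since $\mu_j=w_j+\frac12\sin\vartheta_j$, we have $\mathbb P(|\mu_j|>4)\le0.001$. The determinant in (19) is affine in $W_{jj}$ with nonnegative coefficients, so it varies by a factor of at most $3$ as $\vartheta_j$ varies. When $|\mu_j|\le4$, the density of $\vartheta_j$ given all other coordinates is thus bounded by a constant. Hence $\mathbb P(|\mu_j|\le4,\ |\sin\vartheta_j|<c_0)\le0.001$ for small $c_0$. By Markov's inequality, with probability at least $0.99$, at most $n_0/5$ indices fail one of the first two conditions.

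For the third condition, fix a deterministic set $M'$ of size $m$ and a unit vector $v$. Condition on the records outside $M'$, and suppose their features obey the singular value bounds above. The entries of $P_{M'}v$ in $[n_0]\setminus M'$ are then jointly Gaussian with covariance at least $(c/n)\mathbb I$. The probability that $n_0/5$ of them are smaller than $c_1/\sqrt n$ in absolute value is at most $2^n(Cc_1)^{n_0/5}$. For small $c_1$, this is at most $e^{-n}$.

Take a union bound over $M'$ and a $1/n$-net of vectors $v$, which is $e^{o(n)}$ choices. Apply the result to $M$ and to the net point nearest $\psi_M/\|\psi_M\|$. By Lemma 5(a), $\xi$ differs from $\|\psi_M\|P_Mv$ by $o(\sqrt m)$ in norm. For small $c_0$, at most $n_0/5+o(n)$ indices therefore fail the third condition. This proves the claim.

**Step 3: fixing everything else.** Call a dataset *good* if it satisfies (1), the GED bound and the conclusions of Lemma 5. A dataset is good with probability at least $0.99-o(1)$. So we can fix $X,\psi,W$ and the inactive signs in such a way that the singular value bounds hold, the active set $A$ has at least $n_0/2$ elements, and the conditional probability of being good is at least $0.98$.

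The dataset is now a function of $s\in\{\pm1\}^A$. The entries of $s$ are independent, with odds in $[e^{-4},e^4]$. The procedure's initial input does not depend on $s$.

Let $\theta(s)$ be the retrained model. By Lemma 5(b), there is a fixed vector $\theta_0$ such that every good $s$ satisfies
$$
\Big\|\theta(s)-\theta_0+\sum_{j\in A}s_j\alpha_jH^{-1}x_j\Big\|\le r_n,\qquad r_n\lesssim\frac{m^{3/2}}n,\qquad\alpha_j=\tfrac12|\sin\vartheta_j|\,\xi_j^2\ge\frac{cm}n. \tag{20}
$$

Accuracy limits the size of the noise. Let $d=\tilde\beta_{\setminus M}-\theta(s)$. The difference of losses in Definition 3 equals $-2w_0\,x_0^\top d$ plus terms independent of $w_0$. By symmetry of $w_0$,
$$
{\rm GED}\ge2\,\mathbb E|w_0|\;\mathbb E|x_0^\top d|\ge\mathbb E\|d\|/\sqrt p .
$$
For a good $s$, (1) then gives $\mathbb E\|b\|\le3\eta\sqrt p$. Write $\mathcal B(z,R)$ for the closed ball with center $z$ and radius $R$. By Markov's inequality,
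$$
\nu(\mathcal B(0,R_0))\ge\tfrac12,\qquad R_0=6\eta\sqrt p. \tag{21}
$$

**Step 4: a sparse change goes unnoticed.** Let $s'$ be an independent copy of $s$. Let $F\subset A$ include each index independently with probability $\tau=1/(4(q+1))$. Let $s^F$ equal $s'$ on $F$ and $s$ elsewhere, so that $s^F$ has the same law as $s$.

Call $(s,s')$ *regular* if $s$ is good and $\mathbb P_F(s^F\text{ is not good})\le1/4$. By Markov's inequality, a pair is regular with probability at least $0.9$.

Fix a regular pair and the procedure's random choices. On the dataset $s$, the procedure reads at most $q$ records. With probability at least $1-q\tau-1/4\ge1/2$, the set $F$ avoids these records and $s^F$ is good. In that case the run on $s^F$ is identical to the run on $s$. Averaging over the procedure's choices gives, for every measurable $E$,
$$
\mathcal P_{\rm un}^{s}(E)\le2\,\mathbb E_F\big[\mathbf 1\{s^F\text{ good}\}\,\mathcal P_{\rm un}^{s^F}(E)\big].
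$$
Take $E=\mathcal B(\theta(s)+z,R)$. Apply (1) on both sides, and then use (20). Since $2e^2<15$, for all $z$ and $R$,
$$
\nu(\mathcal B(z,R))\le15\,\mathbb E_F\,\nu\big(\mathcal B(z+d_F,R+2r_n)\big),\qquad d_F=\sum_{j\in F}(s_j'-s_j)\alpha_jH^{-1}x_j. \tag{22}
$$

**Step 5: iteration.** Inequality (22) concerns only $\nu$. We can therefore iterate it $k$ times with the same pair $(s,s')$ and independent sets $F$, without requiring any further dataset to be good. Start from (21), and then average over $(s,s')$. This gives
$$
0.45\le15^k\sup_z\mathbb P\big(\|H^{-1}X_A^\top Y-z\|\le R_0+2kr_n\big), \tag{23}
$$
where $Y_j=N_j(s_j'-s_j)\alpha_j$ and the $N_j$ are independent ${\rm Binomial}(k,\tau)$ variables.

The $Y_j$ are independent, and each is zero with probability at least $1/2$. If $k\tau\ge8$, Chebyshev's inequality gives $\mathbb P(N_j\ge k\tau/2)\ge1/2$. So $|Y_j|\ge k\tau\alpha_j$ with probability at least $c$. It follows that $Y_j$ is at distance at least $k\tau\alpha_j/2$ from any given number with probability at least $c$.

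The matrix $H^{-1}X_A^\top$ has least singular value at least $c$, and $|A|\ge cn$. Hoeffding's inequality therefore gives constants $c_2,c_3>0$, independent of $k$, such that
$$
\sup_z\mathbb P\Big(\|H^{-1}X_A^\top Y-z\|\le c_2\,\frac{k\tau m}{\sqrt n}\Big)\le e^{-c_3n}.
$$
Choose $k=\lfloor c_3n/4\rfloor$. Then $k\tau\ge8$ and $15^ke^{-c_3n}\to0$. So (23) forces
$$
6\eta\sqrt p+2kr_n\ge c_2\,\frac{k\tau m}{\sqrt n}.
$$
Finally, $r_n\sqrt n/(\tau m)\lesssim(q+1)\sqrt{m/n}\le C(n)^{-3/2}$. For $C(n)$ large enough, the term $2kr_n$ is thus at most half of the right side. We conclude that $\eta\ge c\,\tau m$, that is, $q+1\ge c\,m/\eta$. ∎
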